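# Projecting Mixtures of Gaussians: The Optimal Constant in the Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Dasgupta (1999) showed that a mixture of $k$ well-separated Gaussians can be projected into $O(\log k)$ randomly chosen dimensions and remain well separated. His learning algorithm relies on the projection for one thing: the low-dimensional image of a point is used to decide which Gaussian the point came from. The work done in the reduced space is exponential in its dimension, so the constant in front of $\log k$ becomes an exponent of $k$.

How small can this constant be? The usual answer comes from bounding the chance that two Gaussians are confused and summing over pairs. Sharper answers are known when the centers form a highly symmetric configuration. But a separation condition allows the centers to be arranged in many ways, and to our knowledge the optimal constant under that condition alone has not been determined.

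This paper determines it. For a fixed separation $c$ and a large number $k$ of Gaussians, the critical dimension is

$$d^*=\frac{2\ln k}{\ln(1+c^2/2)}.$$

Slightly above $d^*$, a random projection of any $c$-separated mixture lets us identify the source of all but a polynomially small fraction of the points. The mixing weights are arbitrary. The covariances may either be a common matrix, or be entirely unrelated provided the original dimension is at least a large multiple of $\ln k$. Slightly below $d^*$, there is a $c$-separated mixture on which every linear map loses the source of almost every point, even if the map is designed for that mixture. In both statements the classifier knows the mixture; we make no claim about sample complexity. We also find the optimal constant for Dasgupta's original goal of keeping every pair of centers apart.

The upper bound is the main contribution, and its proof has three steps. First, a Ramsey argument breaks any weighting of the centers into small configurations of two kinds, with boundedly many centers left over. Second, we show that one random coordinate is about as informative on either kind as on a regular simplex, or more so. Finally, we reveal the coordinates one at a time and set aside the leftover centers after each.

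## 2 Overview

### 2.1 Background

A point $X\in\mathbb R^n$ is drawn from a mixture by picking a label $J\in\{1,\dots,k\}$ with probabilities $w_1,\dots,w_k$, and then drawing $X$ from $N(\mu_J,\Sigma_J)$. Write $\sigma_j^2>0$ for the largest eigenvalue of $\Sigma_j$.

**Definition** (Dasgupta, 1999) The mixture is *$c$-separated* if $\|\mu_i-\mu_j\|\ge c\sqrt n\,\max(\sigma_i,\sigma_j)$ for all $i\ne j$.

**Definition** The *error* of a linear map $L$ is the smallest probability of mistake of any rule that guesses $J$ from $LX$. The rule may depend on $L$ and on the mixture.

A *random projection* is the map $P^T$, where $P$ is a uniformly random $n\times d$ matrix with orthonormal columns.

### 2.2 The trouble with pairs

Suppose for now that the covariances are $I_n$ and that $n$ is large. Along a random direction, two centers at distance $c\sqrt n$ differ by approximately $N(0,c^2)$. Summing over the rivals of the true center gives the error bound $k(1+c^2/4)^{-d/2}$, which is useful once $d$ exceeds $2\ln k/\ln(1+c^2/4)$. This is the approach taken in compressive classification by Haupt, Castro, Nowak, Fudge, and Yeh (2006). Davenport, Boufounos, Wakin, and Baraniuk (2010) and Bandeira, Mixon, and Recht (2014) also handle many classes through pairs. For small $c$, the resulting dimension is nearly twice $d^*$.

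If the centers form a regular simplex, one can do better. Their projections are then, up to translation, nearly independent Gaussian vectors with variance $c^2/2$ per coordinate. They form a random code in the sense of Shannon (1949), with capacity $\frac12\ln(1+c^2/2)$. This is where $d^*$ comes from. Sharp thresholds of this type are known for sparse vectors (Jin, Kim & Rao, 2011; Reeves, Xu & Zadik, 2019), and exact asymptotics are known for signals with independent coordinates (Reeves & Pfister, 2019). For arbitrary priors, Jalal, Karmalkar, Dimakis, and Price (2021) obtain guarantees that are optimal up to constant factors.

We will show that no separated configuration has a worse threshold than the simplex. This cannot be done by bounding the error of the optimal rule on each Gaussian separately. Even somewhat above $d^*$, that rule can misclassify nearly all the points of a particular Gaussian (Lemma 10).

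### 2.3 Simplices and ladders

Every large set of points contains either a nearly regular simplex or a *ladder*, a set of points whose distances from some other point grow geometrically. Dichotomies of this kind are familiar in metric Ramsey theory (Matoušek, 1992; Bartal, Linial, Mendel & Naor, 2005). The subsets they supply are tiny, and are of no use if all $d$ coordinates are analyzed at once. For a single coordinate, however, a simplex of constant size already comes close to capacity. A ladder does better still, because the magnitude of one coordinate roughly identifies the rung.

We therefore add one coordinate at a time, as Reeves and Pfister do, and decompose the posterior distribution afresh at each step. Progress is measured by the functional in Gallager's (1965) proof of the coding theorem. Conditioning distorts the individual Gaussians. We handle this by scoring labels with squared distances whatever the true noise may be, in the spirit of Lapidoth (1996).

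### 2.4 The main results

Fix $c>0$ and $0<\eta<1$. Below, $A$ and $\gamma$ are positive constants that depend only on $c$ and $\eta$, and $k$ is sufficiently large in terms of the fixed parameters.

**Theorem 1** Consider a $c$-separated mixture of $k$ Gaussians in $\mathbb R^n$, with arbitrary mixing weights. Suppose that either

(a) the Gaussians have a common covariance matrix, or

(b) $n\ge A\ln k$.

If $(1+\eta)d^*\le d\le n$, then the expected error of a random projection into $\mathbb R^d$ is at most $k^{-\gamma}$.

**Theorem 2** For every $n$ with $A\ln k\le n\le k^{1/3}$, there is a $c$-separated mixture of $k$ Gaussians in $\mathbb R^n$, with equal weights and covariance $I_n$, on which every linear map into at most $(1-\eta)d^*$ dimensions has error at least $1-k^{-\gamma}$.

Dasgupta's dimensionality reduction lemma asks that every pair of Gaussians stay separated. This leads to a different constant. Write $\psi(t)=t-1-\ln t$.

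**Theorem 3** Fix also $0<t<1$, and let $d^\circ=4\ln k/\psi(t)$.

(a) If $(1+\eta)d^\circ\le d\le n$, a random projection of any $c$-separated mixture of $k$ Gaussians is $c\sqrt t$-separated with probability at least $1-k^{-2\eta}$.

(b) There is a $c$-separated mixture of $k$ Gaussians, in dimension $n=\lceil\ln^2k\rceil$, whose image under a linear map onto $\mathbb R^d$ is never $c\sqrt t$-separated if $1\le d\le(1-\eta)d^\circ$.

Part (a) is Dasgupta's argument with the tail bound of Dasgupta and Gupta (2003). The new part is (b). For the related problem of preserving distances, Larsen and Nelson (2016) found the optimal order of the dimension for linear maps, and Burr, Gao, and Knoll (2018) found the optimal constant for maps chosen independently of the data.

Here are some values of the coefficient of $\ln k$.

| Goal | Bound | $c=1$ | $c=2$ |
|---|---|---|---|
| Keep $1/2$-separation | Dasgupta (1999) | 14.22 | 9.10 |
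| Keep $1/2$-separation | Optimal (Theorem 3) | 6.29 | 2.18 |
| Recover labels | Sum over pairs | 8.96 | 2.89 |
| Recover labels | Optimal (Theorems 1, 2) | 4.93 | 1.82 |

## 3 Random projections

### 3.1 Notation

| Symbol | Meaning |
|---|---|
| $S$ | $c^2/2$ |
| $\rho$ | A parameter in $(0,1]$ |
| $\alpha,\beta$ | $\alpha=1/(1+\rho)\ge\frac12$ and $\beta=1-\alpha=\alpha\rho$ |
| $\lambda_0$ | $(1+\alpha S)^{-\rho/2}$ |
| $\lambda$ | Any fixed number larger than $\lambda_0$ |
| $m,\theta,M$ | Block size, tolerance, and Ramsey number, chosen in this order |
| $g,g_1,g_2,\dots$ | Independent $N(0,I_n)$ vectors |

We will often use the Chernoff bound for a chi-squared variable. Both $\mathbf P(\chi_d^2\le td)$ for $t<1$ and $\mathbf P(\chi_d^2\ge td)$ for $t>1$ are at most $e^{-d\psi(t)/2}$. We also need the identity

$$\mathbf E\,e^{-b(y-v)^2/2}=(1+bs)^{-1/2}\exp\left(-\frac{by^2}{2(1+bs)}\right),\qquad v\sim N(0,s),\ b\ge0.\tag{1}$$

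Until Section 3.5, the clusters need not be Gaussian. Let $\mu_1,\dots,\mu_k$ be any distinct points.

**Definition** The *cell* $C_j$ is the set of $x$ such that, for every $i\ne j$,

$$\|x-\mu_j\|\le\frac{\|\mu_i-\mu_j\|}{c}\qquad\text{and}\qquad|\langle x-\mu_j,\mu_i-\mu_j\rangle|\le\theta\|\mu_i-\mu_j\|^2.$$

We assume only that $(J,X)$ is a random pair, independent of the $g_t$, with $X\in C_J$.

### 3.2 Breaking up the centers

**Definition** Let $B$ be a set of $m$ labels. It is a *near-simplex* if the pairwise distances between its centers are within a factor $1+\theta$ of one another. It is a *ladder* if there is a label $o\notin B$ such that any two of the distances $\|\mu_j-\mu_o\|$, $j\in B$, differ by a factor of at least 2. In either case $B$ is called a *block*.

**Lemma 1 (Finding a block)** There is $M=M(m,\theta)$ such that every set of $M$ labels contains a block.

*Proof.* Pick a positive integer $\ell$ with $2^{1/\ell}\le1+\theta$, and call $\lfloor\ell\log_2D\rfloor$ the *class* of a distance $D$. Set $q=m(\ell+1)$ and $M=(2q)^{qm}$.

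If the distances from one of the $M$ centers to the others occupy at least $q$ classes, then taking every $(\ell+1)$st occupied class gives a ladder. Assume this never happens.

Pick a center $v_1$, and keep only those other centers whose distance from $v_1$ lies in the most popular class. Pick $v_2$ among them, and repeat. Each round keeps at least a $1/(2q)$ fraction of the centers, so after $qm$ rounds some center $v$ remains.

For each $a$, the distances from $v_a$ to all later $v_b$ lie in the same class as $\|v_a-v\|$. The distances from $v$ occupy fewer than $q$ classes, so $m$ of the $v_a$ share a class. These form a near-simplex. ▮

**Corollary** Let $(a_j)_{j\in U}$ be nonnegative numbers indexed by a set of labels $U$. There are a set $H\subseteq U$ with $|H|<M$, and coefficients $b_B\ge0$ indexed by blocks $B\subseteq U$, such that

$$a_j=\sum_{B\ni j}b_B\quad\text{for }j\in U\setminus H,\qquad\text{and}\qquad m\sum_Bb_B\le\sum_{j\in U}a_j.$$

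*Proof.* While at least $M$ entries are positive, take the first block among them in some fixed order. Subtract the largest multiple of its indicator that leaves all entries nonnegative. Each subtraction makes another entry zero. Let $H$ be the set of entries that are positive at the end. ▮

### 3.3 A single coordinate

Let $\mathcal F_t$ be the $\sigma$-field generated by $g_1,\dots,g_t$ and $\langle g_1,X\rangle,\dots,\langle g_t,X\rangle$, and let $p_t(j)=\mathbf P(J=j\mid\mathcal F_t)$. Fix $t$, write $\mathbf E_t$ for expectation given $\mathcal F_t$, and put

$$R_j=p_{t+1}(j)/p_t(j),$$

with $R_j=0$ when $p_t(j)=0$. Almost surely $p_{t+1}(j)=p_t(j)R_j$.

The conditional distribution of $X$ may be complicated, but $X$ still lies in its cell. The next lemma lets us use just that fact.

**Lemma 2** For any nonnegative measurable function $f(g,y)$ and any label $j$,

$$\mathbf E_t\big[R_j\,f(g_{t+1},\langle g_{t+1},X\rangle)\big]\le\sup_{x\in C_j}\mathbf E\,f(g,\langle g,x\rangle).$$

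*Proof.* The value of $f$ on the left is $\mathcal F_{t+1}$-measurable, so $\mathbf E_t[p_{t+1}(j)f]=\mathbf E_t[\mathbf 1(J=j)f]$. The vector $g_{t+1}$ is independent of $J$, $X$ and $\mathcal F_t$. Integrating it out first bounds this by $p_t(j)$ times the supremum. ▮

**Lemma 3 (Pairs)** If $\theta$ is small enough in terms of $c,\rho,\lambda$, then $\mathbf E_t[R_i^\beta R_j^\alpha]\le\lambda$ for all $i\ne j$.

*Proof.* The definition of a cell is scale invariant, so assume $\|\mu_i-\mu_j\|=c$. Define

$$T(g,y)=\tfrac12\big((y-\langle g,\mu_i\rangle)^2-(y-\langle g,\mu_j\rangle)^2\big).$$

Take $x\in C_i$ and $y=\langle g,x\rangle$. Then $T=zu-u^2/2$, where $z=\langle g,x-\mu_i\rangle$ and $u=\langle g,\mu_j-\mu_i\rangle\sim N(0,c^2)$.

By the definition of $C_i$, we can write $z=\kappa u+z'$. Here $|\kappa|\le\theta$, and $z'$ is a centered Gaussian of variance at most 1, independent of $u$. Averaging over $z'$ and then over $u$ gives, for $s\in\{\alpha,\beta\}$ and $\theta<\beta/2$,

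$$\mathbf E\,e^{sT}\le\mathbf E\,e^{-s(1-s-2\theta)u^2/2}=\big(1+c^2s(1-s-2\theta)\big)^{-1/2}.$$

By symmetry, the same bound holds for $\mathbf E\,e^{-sT}$ when $x\in C_j$.

As $\theta\to0$, the bound tends to $(1+\alpha\beta c^2)^{-1/2}$. This is at most $\lambda_0$, because

$$(1+\alpha S)^\rho\le1+\beta S\le1+\alpha\beta c^2.$$

So for small $\theta$, Hölder's inequality and Lemma 2 give

$$\mathbf E_t[R_i^\beta R_j^\alpha]\le\big(\mathbf E_t[R_ie^{\alpha T}]\big)^\beta\big(\mathbf E_t[R_je^{-\beta T}]\big)^\alpha\le\lambda.\qquad▮$$

**Lemma 4 (Blocks)** If $m$ is large enough in terms of $c,\rho,\lambda$, and $\theta$ is then small enough, every block $B$ satisfies

$$\mathbf E_t\Big(\frac1m\sum_{j\in B}R_j^\alpha\Big)^{1/\alpha}\le\lambda.$$

*Proof.* Let $h_j(g,y)$, $j\in B$, be positive functions, and let $\bar h$ be their average. Since $R_j^\alpha=(R_jh_j^{-\rho})^\alpha h_j^\beta$, Hölder's inequality gives

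$$\Big(\frac1m\sum_{j\in B}R_j^\alpha\Big)^{1/\alpha}\le\frac1m\sum_{j\in B}R_j\,(\bar h/h_j)^\rho.$$

By Lemma 2, it is enough to choose the functions so that

$$\mathbf E\,(\bar h/h_j)^\rho\le\lambda\qquad\text{whenever }j\in B,\ x\in C_j,\ y=\langle g,x\rangle.\tag{2}$$

*(a) Ladders.* Put $D_i=\|\mu_i-\mu_o\|$ and $T=|y-\langle g,\mu_o\rangle|$. Choose

$$h_i=\min(T/D_i,\ D_i/T)^{1/2},$$

and $h_i=1$ if $T=0$. When $T>0$, the spacing of the $D_i$ gives $\sum_ih_i\le2\sum_{l\ge0}2^{-l/2}<7$.

If $x\in C_j$ and $\theta\le1/4$, then $D_j/2\le\|x-\mu_o\|\le(1+1/c)D_j$. Also, $T$ is distributed as $\|x-\mu_o\|\,|Z|$ for a standard normal $Z$. Since $h_j\le1$ and $\rho\le1$,

$$\mathbf E(\bar h/h_j)^\rho\le(7/m)^\rho\,\mathbf E\,h_j^{-1}\le(7/m)^\rho\Big(\sqrt{1+1/c}\ \mathbf E|Z|^{1/2}+\sqrt2\ \mathbf E|Z|^{-1/2}\Big).$$

Both moments are finite, so (2) holds for large $m$.

*(b) Near-simplices.* Rescale so that the smallest distance within $B$ is $c$, and choose $h_i=\exp(-\alpha(y-\langle g,\mu_i\rangle)^2/2)$. With $z=\langle g,x-\mu_j\rangle$ and $u_i=\langle g,\mu_i-\mu_j\rangle$,

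$$\frac{\bar h}{h_j}=\frac1m+\frac1m\sum_{i\in B\setminus\{j\}}e^{\alpha(z^2-(z-u_i)^2)/2}.$$

The expectation in (2) is therefore a function $F(\Gamma)$ of the $m\times m$ covariance matrix $\Gamma$ of $z$ and the $u_i$. This matrix lies in the compact set $\mathcal G_\theta$ of covariance matrices satisfying, for distinct $i,l\in B\setminus\{j\}$,

$$\operatorname{Var}z\le(1+\theta)^2,\qquad|\operatorname{Cov}(z,u_i)|\le\theta(1+\theta)^2c^2,$$

$$\operatorname{Var}u_i,\ \operatorname{Var}(u_i-u_l)\in[c^2,(1+\theta)^2c^2].$$

First suppose $\Gamma\in\mathcal G_0$. We can then write $u_i=v_i-v$, where $v$ and the $v_i$ are independent $N(0,S)$ variables, independent of $z$. Use $(a+b)^\rho\le a^\rho+b^\rho$, and then Jensen's inequality and (1) for the $v_i$:

$$F(\Gamma)\le m^{-\rho}+\lambda_0\,\mathbf E\exp\left(\frac\beta2\Big(z^2-\frac{(z+v)^2}{1+\alpha S}\Big)\right).$$

Applying (1) to $v$, and then using $\operatorname{Var}z\le1$, the last expectation equals

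$$\sqrt{\frac{1+\alpha S}{1+S}}\ \mathbf E\exp\left(\frac{\beta Sz^2}{2(1+S)}\right)\le\sqrt{\frac{1+\alpha S}{1+S}}\left(1-\frac{\beta S}{1+S}\right)^{-1/2}=1.$$

Thus $F\le\lambda_0+m^{-\rho}$ on $\mathcal G_0$. Fix $m$ so that this is strictly less than $\lambda$ and part (a) holds.

The integrand defining $F$ is continuous and at most $e^{z^2/4}$. Its moment of order $5/4$ is therefore bounded when $\operatorname{Var}z\le3/2$, and $F$ is continuous there. The compact sets $\mathcal G_\theta$ decrease to $\mathcal G_0$ as $\theta\to0$. Hence $F\le\lambda$ on $\mathcal G_\theta$ for small $\theta$. ▮

**Remark** From now on $m$, $\theta$ and $M$ are fixed so that Lemmas 1, 3 and 4 hold. They depend only on $c,\rho,\lambda$, and not on $k$, $n$ or the centers.

### 3.4 All the coordinates

**Lemma 5 (Error bound)** For every $d\ge1$, the most probable label given $\mathcal F_d$ is wrong with probability at most $Md\,\lambda^dk^\rho$.

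*Proof.* We maintain a shrinking set $U_t$ of active labels, starting from $U_0=\{1,\dots,k\}$, and the potential

$$\Psi_t=\Big(\sum_{j\in U_t}p_t(j)^\alpha\Big)^{1/\alpha}.$$

By concavity, $\Psi_0\le k^\rho$. At time $t$, apply the corollary of Lemma 1 to the numbers $p_t(j)^\alpha$, $j\in U_t$. This yields coefficients $b_B$ and a leftover set $H_t$, all $\mathcal F_t$-measurable. Set $U_{t+1}=U_t\setminus H_t$.

*The potential decays.* We have

$$\Psi_{t+1}^\alpha=\sum_{j\in U_{t+1}}p_t(j)^\alpha R_j^\alpha\le\sum_Bb_B\sum_{j\in B}R_j^\alpha.$$

Take conditional $L^{1/\alpha}$ norms. The triangle inequality and Lemma 4 give

$$(\mathbf E_t\Psi_{t+1})^\alpha\le\lambda^\alpha m\sum_Bb_B\le\lambda^\alpha\Psi_t^\alpha.$$

Therefore $\mathbf E\Psi_t\le\lambda^tk^\rho$.

*Removing the leftover labels costs little.* For a set of labels $U$, let

$$e(U)=\sum_{j\in U}p_d(j)-\max_{j\in U}p_d(j),$$

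where an empty maximum is zero. The probability we want to bound is $\mathbf E\,e(U_0)$. Deleting one label $i$ from $U$ lowers $e(U)$ by exactly

$$\min\Big(p_d(i),\max_{j\in U\setminus\{i\}}p_d(j)\Big)\le\sum_{j\in U\setminus\{i\}}p_d(i)^\beta p_d(j)^\alpha.$$

Applying Lemma 3 at each of the times $t,\dots,d-1$ shows that

$$\mathbf E_t\big[p_d(i)^\beta p_d(j)^\alpha\big]\le\lambda^{d-t}p_t(i)^\beta p_t(j)^\alpha.$$

Delete the labels of $H_t$ one by one. Since $p_t(i)\le\Psi_t$ for $i\in U_t$,

$$\mathbf E_t\big[e(U_t)-e(U_{t+1})\big]\le\lambda^{d-t}\sum_{i\in H_t}p_t(i)^\beta\,\Psi_t^\alpha\le(M-1)\lambda^{d-t}\Psi_t.$$

Finally, $e(U_d)\le\sum_{j\in U_d}p_d(j)\le\Psi_d$. Summing over $t$,

$$\mathbf E\,e(U_0)\le\big(1+(M-1)d\big)\lambda^dk^\rho\le Md\,\lambda^dk^\rho.\qquad▮$$

**Remark** Gallager's bound for a code of $k$ independent Gaussian codewords of power $S$ is $\lambda_0^dk^\rho$. Lemma 5 gives every configuration of centers an exponent arbitrarily close to this one.

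### 3.5 Back to Gaussians

We now prove Theorem 1. Enlarging a subspace cannot increase the error, so we may take $d=\lceil(1+\eta)d^*\rceil$.

We will apply Lemma 5 with some $c_0<c$ in place of $c$, and define the cells accordingly. Then $\rho^{-1}\ln(1/\lambda_0)=\frac12\ln(1+\alpha c_0^2/2)$. By taking $c_0$ close to $c$, $\rho$ small, and $\lambda$ close to $\lambda_0$, we can arrange that

$$\ln\frac1\lambda\ \ge\ \frac{1+\eta/2}{1+\eta}\cdot\frac\rho2\ln\Big(1+\frac{c^2}2\Big).$$

For large $k$, the bound of Lemma 5 is then at most

$$Md\,k^{-\rho\eta/2}\le k^{-\rho\eta/3}.\tag{3}$$

**Lemma 6 (Points lie in their cells)** If $X$ is drawn from a $c$-separated mixture, then $\mathbf P(X\notin C_J)\le3ke^{-bn}$, where $b>0$ depends only on $c,c_0,\theta$.

*Proof.* Condition on $J=j$ and put $\xi=X-\mu_j$. For every vector $v$,

$$\mathbf E\,e^{\langle v,\xi\rangle}\le e^{\sigma_j^2\|v\|^2/2}.\tag{4}$$

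For $s>0$ this gives $\mathbf E\,e^{s\|\xi\|^2/2}=\mathbf E\,e^{\sqrt s\langle g,\xi\rangle}\le\mathbf E\,e^{s\sigma_j^2\|g\|^2/2}$. So $\|\xi\|^2/\sigma_j^2$ obeys the upper Chernoff bound for $\chi_n^2$. The first condition defining $C_j$ holds if $\|\xi\|^2\le(c/c_0)^2\sigma_j^2n$. It therefore fails with probability at most $e^{-n\psi(c^2/c_0^2)/2}$.

For the second condition, take $v=\mu_i-\mu_j$. By (4),

$$\mathbf P\big(|\langle\xi,v\rangle|>\theta\|v\|^2\big)\le2e^{-\theta^2\|v\|^2/(2\sigma_j^2)}\le2e^{-\theta^2c^2n/2}.$$

Now sum over $i$. ▮

*Proof of Theorem 1(b).* Replace $X$ by $\mu_J$ whenever $X\notin C_J$. Lemma 5 applies to the modified point. If $A$ is large, Lemma 6 shows that the modification occurs with probability at most $1/k$. So the rule of Lemma 5, applied to the original point, errs with probability at most $k^{-\rho\eta/3}+1/k$.

Given $g_1,\dots,g_d$, this rule uses only the projection of $X$ onto their span. That span is a uniformly random $d$-dimensional subspace. ▮

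**Remark** The proof used Gaussianity only through (4). Theorem 1(b) therefore holds for any clusters that satisfy (4), with separation measured by these $\sigma_j$.

### 3.6 A common covariance matrix

When $n$ is comparable to $\ln k$, points may fall outside their cells. We get around this by comparing the projection with an experiment whose noise is independent of the random directions.

**Lemma 7** Suppose $\|\mu_i-\mu_j\|\ge c\sqrt n$ for all $i\ne j$. Let $G$ be an $n\times d$ matrix of independent standard normals, and let $Y=G^T\mu_J/\sqrt n+Z$ with independent $Z\sim N(0,I_d)$. Then $J$ can be guessed from $(G,Y)$ with probability of mistake at most $k^{-\rho\eta/3}$.

*Proof.* Work in $\mathbb R^{n+n'}$, with centers $(\mu_j,0)$ and the point $X'=(\mu_J,\sqrt{n/n'}\,\xi)$, where $\xi\sim N(0,I_{n'})$. The second cell condition holds automatically. The first holds with probability tending to one as $n'\to\infty$. By Lemma 5 and (3), $d$ Gaussian measurements of $X'$ therefore allow a probability of mistake of at most $k^{-\rho\eta/3}+o(1)$.

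After division by $\sqrt n$, these measurements are $G^T\mu_J/\sqrt n+G'^T\xi/\sqrt{n'}$, where $G'$ is an $n'\times d$ Gaussian matrix. Given $G'$, the noise has distribution $N(0,G'^TG'/n')$. This converges to $N(0,I_d)$ in total variation, almost surely. Let $n'\to\infty$. ▮

For a positive semidefinite $n\times n$ matrix $Q$, let $\mathcal H(Q)$ be the conditional entropy, in nats, of $J$ given $Q^{1/2}\mu_J+Z'$. Here $Z'\sim N(0,I_n)$ is independent of $J$. If $L$ is any matrix, observing $L\mu_J$ in standard Gaussian noise leaves conditional entropy $\mathcal H(L^TL)$.

**Fact** The mutual information between a finitely supported random vector $V$ and $Q^{1/2}V+Z'$ is a concave function of $Q$ (Reeves, Pfister & Dytso, 2018; see also Payaró & Palomar, 2009). Hence $\mathcal H$ is convex.

*Proof of Theorem 1(a).* Rescale so that the common covariance $\Sigma$ has largest eigenvalue 1. Adding independent $N(0,I_n-\Sigma)$ noise preserves $c$-separation and cannot reduce the error of any projection. So assume $\Sigma=I_n$.

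By Lemma 7 and Fano's inequality, $\mathbf E\,\mathcal H(GG^T/n)\le k^{-\rho\eta/4}$ for large $k$.

Write $G=PW^{1/2}$, where $W=G^TG$. Then $P^T$ is a random projection, independent of $W$, and $\mathbf EW=nI_d$. Thus $\mathbf E[GG^T/n\mid P]=PP^T$, and Jensen's inequality gives

$$\mathbf E\,\mathcal H(PP^T)\le k^{-\rho\eta/4}.$$

Now $\mathcal H(PP^T)$ is the conditional entropy of $J$ given $P^TX$. It bounds the error of $P^T$, because the entropy of any probability vector $p$ is at least $-\ln\max_jp_j\ge1-\max_jp_j$. ▮

## 4 Arbitrary linear maps

### 4.1 A hard mixture

Both lower bounds use a random mixture with far more centers than a linear map has parameters. Larsen and Nelson (2016) use Gaussian point sets in a similar way.

Fix a small $\zeta\in(0,1)$. Draw $\mu_1,\dots,\mu_k$ independently from $N(0,(1+\zeta)S\,I_n)$, and give every Gaussian covariance $I_n$ and weight $1/k$.

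**Lemma 8** If $n\ge A\ln k$, with $A$ large enough in terms of $\zeta$, then with probability at least $3/4$ all distances between centers lie in $[c\sqrt n,2c\sqrt n]$.

*Proof.* Each squared distance is distributed as $(1+\zeta)c^2\chi_n^2$. It suffices that $\chi_n^2/n\in[1/(1+\zeta),2]$. Apply the Chernoff bound to each of the fewer than $k^2$ pairs. ▮

### 4.2 Losing the labels

The next proof is Shannon's volume argument, made uniform over all projections.

*Proof of Theorem 2.* Let $d=\lfloor(1-\eta)d^*\rfloor$, which is at most $n$ if $A$ is large. Every linear map into at most $d$ dimensions factors through some $P^T$, where $P$ is $n\times d$ with orthonormal columns. So we need only consider such maps. Constants in $\Omega(\cdot)$ will depend on $c$ and $\zeta$.

Call a label $j$ *loud* for $P$ if $\|P^T\mu_j\|^2>(1+\zeta)^2Sd$. For fixed $P$, this has probability $e^{-\Omega(d)}$.

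The sets $\{x:\|P^Tx\|^2>b\}$ are positivity sets of functions in a vector space of dimension at most $n^2+1$. Their VC-dimension is therefore at most $n^2+1$ (Dudley, 1978). By the uniform convergence theorem of Vapnik and Chervonenkis (1971), with probability at least $3/4$ their empirical frequencies are all within $O(\sqrt{n^2\ln k/k})$ of their probabilities.

Fix centers for which this and Lemma 8 both hold. For every $P$, the fraction of loud labels is then at most $e^{-\Omega(d)}+O(k^{-1/6}\sqrt{\ln k})$.

Now fix $P$ and a label $j$ that is not loud. The projected point is $Y=P^T\mu_j+Z$, with $Z\sim N(0,I_d)$. Except with probability $e^{-\Omega(d)}$,

$$(1-\zeta)d\le\|Z\|^2\le(1+\zeta)d\qquad\text{and}\qquad2\langle P^T\mu_j,Z\rangle\le\zeta d.$$

On this event, $\|Y\|^2\le Vd$, where $V=(1+\zeta)^2S+1+2\zeta$. Moreover, the density of the $j$th projected Gaussian at $Y$ is at most $(2\pi)^{-d/2}e^{-(1-\zeta)d/2}$.

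The ball of radius $\sqrt{Vd}$ has volume at most $(2\pi eV)^{d/2}$, and the decision regions of different labels are disjoint. So any rule is correct with probability at most

$$e^{-\Omega(d)}+O(k^{-1/6}\sqrt{\ln k})+\frac{(Ve^\zeta)^{d/2}}k.$$

As $\zeta\to0$, $Ve^\zeta\to1+S$, and $(1+S)^{d/2}\le k^{1-\eta}$. For small $\zeta$, the last term is thus at most $k^{-\eta/2}$. Since $d$ is proportional to $\ln k$, the total is at most $k^{-\gamma}$. ▮

### 4.3 Losing the separation

**Lemma 9 (Close pairs)** Let $0<\tau<1$ and $q=e^{-d\psi(\tau)/2}$. Let $u_1,\dots,u_K$ be independent $N(0,I_d)$ vectors, where $K\ge2$ and $K^2q\ge1$. With probability at least $1/(432d)$, some pair satisfies $\|u_i-u_j\|^2\le2\tau d$.

*Proof.* Call such a pair *close*. A given pair is close with probability $\mathbf P(\chi_d^2\le\tau d)\le q$. Bounding the Gaussian density from below on a ball and using Stirling's formula,

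$$\mathbf P(\chi_d^2\le\tau d)\ge\frac{e^{-\tau d/2}(\tau d/2)^{d/2}}{\Gamma(1+d/2)}\ge\frac q{3\sqrt d}.$$

Next consider two pairs that share a point. In each coordinate, $(u_1-u_2)/\sqrt2$ and $(u_1-u_3)/\sqrt2$ have a covariance matrix with eigenvalues $3/2$ and $1/2$. By Markov's inequality, for any $b>0$, both pairs are close with probability at most

$$\left(\frac{e^{2b\tau}}{(1+3b/2)(1+b/2)}\right)^{d/2}.$$

Take $b=3x/4$, where $x=(1-\tau)/\tau$. The numerator becomes $e^{3(1-\tau)/2}$, and the denominator becomes

$$1+\tfrac32x+\tfrac{27}{64}x^2\ \ge\ 1+\tfrac32x+\tfrac38x^2\ \ge\ (1+x)^{3/2}=\tau^{-3/2}.$$

So the probability is at most $q^{3/2}$.

Let $W$ count the close pairs, and put $\Lambda=K^2q\ge1$. Then $\mathbf EW\ge\Lambda/(12\sqrt d)$. Disjoint pairs are independent, so $\mathbf EW^2\le\Lambda+\Lambda^{3/2}+\Lambda^2\le3\Lambda^2$. The lemma follows from $\mathbf P(W>0)\ge(\mathbf EW)^2/\mathbf EW^2$. ▮

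*Proof of Theorem 3.* (a) Dasgupta and Gupta (2003) show that, for any fixed $v\ne0$,

$$\mathbf P\big(\|P^Tv\|^2\le t\|v\|^2d/n\big)\le e^{-d\psi(t)/2}.$$

Apply this to all differences of centers, and note that projection does not increase the largest eigenvalue of a covariance matrix. The failure probability is at most $k^2\cdot k^{-2(1+\eta)}$.

(b) Choose $\tau<t$ with $(1-\eta)\psi(\tau)\le(1-\eta/2)\psi(t)$, and then $\zeta$ with $(1+\zeta)\tau<t$. Take the mixture of Section 4.1 with $n=\lceil\ln^2k\rceil$. Among its centers, form at least $k^{\eta/2}/4$ disjoint groups of size $K=\lceil k^{1-\eta/2}\rceil$.

Fix $d\le(1-\eta)d^\circ$ and an $n\times d$ matrix $P$ with orthonormal columns. The choice of $\tau$ ensures $K^2e^{-d\psi(\tau)/2}\ge1$, so Lemma 9 applies independently to each projected group. Except with probability $\exp(-k^{\eta/2}/(1728d))$, some pair satisfies

$$\|P^T(\mu_i-\mu_j)\|\le c\sqrt{(1+\zeta)\tau d}.\tag{5}$$

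The matrices $P$ have a $(1/n)$-net in operator norm of size at most $(3n)^{nd}$. The logarithm of this size is polynomial in $\ln k$. For large $k$, we can therefore fix centers that satisfy Lemma 8 and have a pair as in (5) for every such $d$ and every point of the net.

Passing from a net point to an arbitrary $P$ adds at most $2c/\sqrt n$ to the left side of (5). For large $k$, the result is still less than $c\sqrt{td}$.

Finally, any linear map onto $\mathbb R^d$ can be written $L=DP^T$, with $D$ a $d\times d$ matrix. The image Gaussians have covariance $DD^T$, whose largest eigenvalue is $\|D\|^2$. The pair just found satisfies $\|L(\mu_i-\mu_j)\|<c\sqrt{td}\,\|D\|$, so the image is not $c\sqrt t$-separated. ▮

### 4.4 One Gaussian can be lost above the threshold

Theorem 1 bounds an average over the Gaussians. The following example shows that the optimal rule need not do well on each of them.

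**Lemma 10** Let $n=k$, and take equal weights, covariance $I_n$, and centers $0,c\sqrt n\,e_2,\dots,c\sqrt n\,e_k$. For each $c$ there is $\eta>0$ such that, after a random projection into $d=\lceil(1+\eta)d^*\rceil$ dimensions, the optimal rule misclassifies a point of the first Gaussian with probability tending to one as $k\to\infty$.

*Proof.* The optimal rule picks the nearest projected center. Write $P=G(G^TG)^{-1/2}$. The nonzero projected centers are then $Du_j$, where the $u_j$ are independent $N(0,c^2I_d)$ vectors and $D=\sqrt n\,(G^TG)^{-1/2}$. Since $d=O(\ln n)$, we have $\|D-I_d\|\to0$ in probability. The projected point $Z\sim N(0,I_d)$ is independent of $G$, and we may condition on $\|Z\|^2=(1+o(1))d$.

Compare the distribution of $u_j$ with $N(aZ,bI_d)$. Under the latter, $\|Z-u_j\|^2/d$ converges in probability to $(1-a)^2+b$. The log-likelihood ratio, divided by $d$, converges to

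$$\kappa=\tfrac12\Big(\ln\frac{c^2}b+\frac{a^2+b}{c^2}-1\Big).$$

At $a=S/(1+S)$ and $b=2a-a^2$, the first limit is 1, and

$$2\kappa=\ln(1+S)+\ln\Big(1+\frac S{2+S}\Big)-\frac S{1+S}<\ln(1+S).$$

Decrease $b$ slightly, keeping this inequality strict. Changing measure shows that, for some fixed $\zeta>0$, each $u_j$ satisfies $\|Z-u_j\|\le(1-\zeta)\|Z\|$ with probability at least $e^{-(\kappa+o(1))d}$.

Choose $\eta$ so that $2\kappa(1+\eta)<\ln(1+S)$. This probability then exceeds $1/k$ by a positive power of $k$, so with probability tending to one some $u_j$ qualifies. Such a $u_j$ has norm at most $2\|Z\|$. Hence $Du_j$ is also closer to $Z$ than the origin is. ▮

## 5 In future

For mixtures covered by Theorem 1, random projection attains the best worst-case dimension of any linear map, including the leading constant. Several questions remain.

1. For unequal covariances we assumed $n\ge A\ln k$. Does Theorem 1 hold without this assumption?

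2. What dimension is needed if a single projection and a single rule must have small error on every Gaussian? Lemma 10 shows that the rule minimizing the average error can fail at this task above $d^*$.

3. Our classifier is given the mixture. Just above $d^*$, can a comparable classifier be learned in polynomial time from unlabelled projected data?

## Literature cited

Bandeira, A.S., Mixon, D.G. & Recht, B. (2014) Compressive classification and the rare eclipse problem. arXiv:1404.3203.

Bartal, Y., Linial, N., Mendel, M. & Naor, A. (2005) On metric Ramsey-type dichotomies. *J. London Math. Soc.*, **71**:289-303.

Burr, M., Gao, S. & Knoll, F. (2018) Optimal bounds for Johnson-Lindenstrauss transformations. *Journal of Machine Learning Research*, **19**.

Dasgupta, S. (1999) Learning mixtures of Gaussians, Part I: Theory. Report UCB/CSD-99-1047, University of California, Berkeley.

Dasgupta, S. & Gupta, A. (2003) An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures and Algorithms*, **22**:60-65.

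Davenport, M.A., Boufounos, P.T., Wakin, M.B. & Baraniuk, R.G. (2010) Signal processing with compressive measurements. *IEEE J. Selected Topics in Signal Processing*, **4**:445-460.

Dudley, R.M. (1978) Central limit theorems for empirical measures. *Annals of Probability*, **6**:899-929.

Gallager, R.G. (1965) A simple derivation of the coding theorem and some applications. *IEEE Trans. Information Theory*, **11**:3-18.

Haupt, J., Castro, R., Nowak, R., Fudge, G. & Yeh, A. (2006) Compressive sampling for signal classification. *Asilomar Conference on Signals, Systems and Computers*.

Jalal, A., Karmalkar, S., Dimakis, A.G. & Price, E. (2021) Instance-optimal compressed sensing via posterior sampling. *International Conference on Machine Learning*.

Jin, Y., Kim, Y.-H. & Rao, B.D. (2011) Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Information Theory*, **57**:7877-7892.

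Lapidoth, A. (1996) Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Information Theory*, **42**:1520-1529.

Larsen, K.G. & Nelson, J. (2016) The Johnson-Lindenstrauss lemma is optimal for linear dimensionality reduction. *International Colloquium on Automata, Languages, and Programming*.

Matoušek, J. (1992) Ramsey-like properties for bi-Lipschitz mappings of finite metric spaces. *Comment. Math. Univ. Carolinae*, **33**:451-463.

Payaró, M. & Palomar, D.P. (2009) Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Information Theory*, **55**:3613-3628.

Reeves, G. & Pfister, H.D. (2019) The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Information Theory*, **65**:2252-2283.

Reeves, G., Pfister, H.D. & Dytso, A. (2018) Mutual information as a function of matrix SNR for linear Gaussian channels. *IEEE International Symposium on Information Theory*.

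Reeves, G., Xu, J. & Zadik, I. (2019) The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Shannon, C.E. (1949) Communication in the presence of noise. *Proceedings of the IRE*, **37**:10-21.

Vapnik, V.N. & Chervonenkis, A.Ya. (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, **16**:264-280.
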